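# Structure-based Categorisation of Multiplicative Inequalities in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some comparisons between the probabilities of a Bayesian network hold whatever its parameters are. We determine all such comparisons between products of powers of marginal and interventional probabilities, for an arbitrary graph whose variables may have any finite numbers of values. Such an inequality always holds if and only if the table entries needed by its larger side can be fractionally packed into those of its smaller side. Otherwise it fails by an unbounded factor. Deciding between the two cases is NP-complete, and takes polynomial time if the smaller side has at most two factors. In the same setting we categorise, in polynomial time, the qualitative effect of any parameter on any such product. We also show that linear programming decides what follows from additional information in the form of strict multiplicative inequalities and homogeneous comparisons between parameters.

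## 1 Introduction

The graph of a Bayesian network constrains its probabilities before any parameter has been assessed. The best known constraints are independences, for which d-separation is a complete criterion [10]. A graph also implies inequalities. Bolt and Renooij [3] showed that the direction in which a posterior probability responds to a parameter can often be read from the graph, which is useful for credal inference [2] and parameter tuning [4]. Their categorisation concerns a single posterior, and its negative cases are stated without proof. They ask what additional information would settle those cases.

The direction of such an effect amounts to an inequality between two products of probabilities. So does a comparison of two conditional probabilities, likelihood ratios or causal risk ratios. The general question is therefore which *multiplicative inequalities* a graph implies, alone or together with qualitative knowledge.

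Several families of inequality constraints are known, including Finner's inequality [8,18] and the constraints of Kang and Tian [14] and Evans [7]. Complete descriptions of the constraints are available for restricted classes of graphs [20]. For general graphs, bounds on the number of hidden values [19] allow real quantifier elimination, and the inflation hierarchy [24] is complete in the limit [16]. To our knowledge, no combinatorial criterion for the multiplicative inequalities of a general graph was known.

In this paper we give such a criterion, for the setting in which the graph is fixed and the numbers of values of the variables are not. The key step is that every Bayesian network is reproduced *exactly*, on any finite list of events, by a ranking network in which sums of products become minima of sums. This yields:

- a necessary and sufficient packing condition for multiplicative inequalities (Theorem 1), and its complexity (Theorem 4);
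- a complete decision procedure when strict multiplicative inequalities and homogeneous comparisons between parameters are given (Theorem 2);
- a complete polynomial-time categorisation of parameters for all multiplicative outputs (Theorem 3).

The entropy argument that we use descends from Shearer's lemma [5] and from work on homomorphism inequalities [15]. Private copies of hidden values are reminiscent of inflation [24]. Blekherman et al. [1] showed that the multiplicative inequalities of a set closed under coordinatewise products are governed by its tropical limit. Our results compute this limit explicitly for every Bayesian network structure.

## 2 Preliminaries

### 2.1 Bayesian Networks and Notation

Let $G$ be an acyclic directed graph over a finite set of variables. We write $pa(W)$ for the parents of $W$, and $fa(W)=pa(W)\cup\{W\}$ for its family. For a set $K$, $fa(K)$ is the union of the families of its members. Values of different variables are regarded as distinct.

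Each variable has a finite, possibly empty, set of *named values*, which are the values that a question may mention. A *quantification* $\theta$ gives each variable a finite set of values including the named ones, and a conditional probability table with strictly positive parameters $\theta(w|\rho)$. The numbers of values are thus part of the quantification. We call a position $(w|\rho)$ in a table an *entry*.

An *event* $\mathbf a$ assigns named values to some variables, each marked as *observed* or *forced*. By $\Pr(\mathbf a)$ we denote the probability of the observed values when the forced values are imposed by intervention. Without forced variables this is an ordinary marginal probability.

The *scope* $S(\mathbf a)$ consists of the observed variables and all variables with a directed path to an observed variable that contains no forced variable. The unassigned variables in the scope are *hidden* in $\mathbf a$. Every hidden variable has a child in the scope, and every parent of a variable in the scope is assigned or hidden.

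A *completion* $\mathbf y$ of $\mathbf a$ extends $\mathbf a$ with values for its hidden variables. It *uses* the entries $(y_W|\mathbf y_{pa(W)})$ for $W\in S(\mathbf a)$. Writing $\theta(\mathbf y)$ for the product of the parameters at these entries, we have

$$\Pr(\mathbf a)=\sum_{\mathbf y\text{ completion of }\mathbf a}\theta(\mathbf y). \tag{1}$$

Our running example has three roots $C_1,C_2,C_3$ and three leaves $E_{12},E_{13},E_{23}$, where $E_{ij}$ has parents $C_i$ and $C_j$.

### 2.2 Outputs and Local Statements

A *multiplicative output* is a product $F=\prod_i\Pr(\mathbf a_i)^{\gamma_i}$ with real exponents of either sign. In algorithmic statements all exponents are rational. An inequality is *valid* if it holds for every quantification of $G$.

Qualitative knowledge about the tables is expressed by *local statements*

$$\prod_r\theta(w_r|\rho_r)^{\eta_r}\ge 1,\qquad\text{where }\sum_r\eta_r=0. \tag{2}$$

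Each $w_r$ is a named value, and each component of $\rho_r$ is a named value or a *placeholder*. A placeholder belongs to one variable and ranges over all its values. Substituting values for the placeholders gives an *instance*, and $\theta$ satisfies the statement if it satisfies all instances. Examples are orderings of two parameters, and qualitative influences [23] and product synergies [13] on a named value.

### 2.3 Rankings

A *ranking* $\kappa$ gives each variable a finite set of values including the named ones, and each entry a real rank $\kappa(w|\rho)\ge0$, with a zero in every row [11,21]. The rank $\kappa(\mathbf y)$ of a completion is the sum of the ranks of the entries it uses. The rank $\kappa(\mathbf a)$ of an event is the least rank of its completions. A ranking *satisfies* (2) if $\sum_r\eta_r\kappa(w_r|\rho_r)\le0$ for all instances.

## 3 Categorisation of Multiplicative Inequalities

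We consider inequalities

$$\prod_{i=1}^k\Pr(\mathbf a_i)^{\alpha_i}\ \le\ \prod_{j=1}^m\Pr(\mathbf b_j)^{\beta_j},\qquad \alpha_i,\beta_j>0. \tag{3}$$

Give each variable that is hidden in $\mathbf a_i$ a new *private value* $\ast_i$. The completion $\mathbf x^i$ of $\mathbf a_i$ with these values is the *witness* of $\mathbf a_i$. The *supply* of an entry is the sum of the $\alpha_i$ over the witnesses that use it.

A *patchwork* for $\mathbf b_j$ is a completion of $\mathbf b_j$, with named and private values, that uses only entries of positive supply. It may take its entries from different witnesses. A *packing* gives non-negative weights to patchworks such that

- the patchworks for $\mathbf b_j$ have total weight $\beta_j$, for each $j$;
- the patchworks using an entry have total weight at most the supply of that entry.

**Theorem 1** *Inequality (3) is valid if and only if it has a packing. If it has none, then the ratio of its left side to its right side is unbounded, already over quantifications with at most $k+1$ unnamed values per variable.*

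The proof is given in Section 4.3. By continuity, a valid inequality also holds for networks with zero parameters.

In our example, consider

$$\Pr(e_{12}e_{13}e_{23})^{\alpha}\le\Pr(e_{12})\Pr(e_{13})\Pr(e_{23}).$$

The single witness uses six entries, each with supply $\alpha$. Each event on the right has exactly one patchwork, and the entry of each root is used by two of them. The inequality is therefore valid exactly if $\alpha\ge2$, which is Finner's inequality for this graph. The independence of $E_{12}$ and $E_{13}$ given $C_1$ appears as two packings, one for each direction of

$$\Pr(c_1e_{12}e_{13})\Pr(c_1)=\Pr(c_1e_{12})\Pr(c_1e_{13}).$$

Table 1 summarises our results.

Table 1: Questions about a graph $G$ whose variables have unrestricted numbers of values.

| Question | Criterion | Complexity |
|---|---|---|
| Validity of (3) | packing | NP-complete |
| The same, for $k\le2$ or bounded treewidth | packing | polynomial |
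| Validity of (3), given local statements and strict multiplicative inequalities | linear program over rankings | decidable |
| Effect of a parameter on a multiplicative output | exponent sums over closed sets | polynomial |

## 4 Relating Probabilities to Ranks

### 4.1 From Ranks to Probabilities

Ranks can be read as orders of magnitude of probabilities [11]. We need a version of this familiar fact that preserves local statements exactly. Throughout, $\mathcal L$ is a finite, possibly empty, set of local statements.

**Proposition 1** *Let $\kappa$ be a ranking that satisfies $\mathcal L$ and has, in every row, a zero at an unnamed value. Then there are quantifications $\theta_t$, $t>0$, with the same values as $\kappa$, that satisfy $\mathcal L$ and for which $-\log\Pr(\mathbf a)=t\,\kappa(\mathbf a)+O(1)$ as $t\to\infty$, for every event $\mathbf a$.*

**Proof** Let $N$ be the largest number of values of a variable. In each row select an unnamed value of rank zero. Put $\theta_t(w|\rho)=e^{-t\kappa(w|\rho)}/N$ for the other values, and give the remaining mass to the selected one.

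Every parameter now lies between $e^{-t\kappa(w|\rho)}/N$ and $e^{-t\kappa(w|\rho)}$, so the estimate follows from (1). A local statement involves no selected entry. Since its exponents sum to zero, the factors $1/N$ cancel, and it holds for $\theta_t$ because it holds for $\kappa$. $\square$

### 4.2 From Probabilities to Ranks

In the other direction no limit is needed. Fix a list of events $\mathbf a_1,\dots,\mathbf a_n$, with private values and witnesses $\mathbf x^i$ as in Section 3. In topological order, define the set $\Omega_W$ of *generic values* of $W$. It consists of

- the named values of $W$;
- the private value $\ast_i$, for each $i$ such that $W$ is hidden in $\mathbf a_i$;
- a *default value* $\bot_\rho$, for each assignment $\rho$ of generic values to $pa(W)$.

A root has one default value. All these sets are finite and do not depend on a quantification. A ranking $\kappa$ on the generic values is *admissible* if

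- (R1) $\kappa(\bot_\rho|\rho)=0$ in every row $\rho$;
- (R2) $\kappa$ satisfies $\mathcal L$;
- (R3) $\kappa(\mathbf x^i)\le\kappa(\mathbf y)$ for every $i$ and every completion $\mathbf y$ of $\mathbf a_i$.

These are finitely many homogeneous linear conditions, so the admissible rankings form a polyhedral cone. By (R3), $\kappa(\mathbf a_i)=\kappa(\mathbf x^i)$ is a linear function on this cone.

**Proposition 2** *For every quantification $\theta$ that satisfies $\mathcal L$ there is an admissible ranking $\kappa$ with $\kappa(\mathbf a_i)=-\log\Pr(\mathbf a_i)$ for all $i$.*

**Proof** Let $P_i(\mathbf y)=\theta(\mathbf y)/\Pr(\mathbf a_i)$ be the posterior distribution over the completions of $\mathbf a_i$ in $\theta$. We construct a random map $\varphi$ from generic values to values of $\theta$, one variable at a time in topological order.

Let $\Phi_W$ be the list of the images of all generic values of all variables before $W$. Given $\Phi_W$, draw the images $\varphi(u)$, $u\in\Omega_W$, independently from the following distributions $q_u$.

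- For a named value $u$, $q_u$ is the point mass at $u$.
- For $u=\ast_i$, $q_u$ is the distribution of $W$ under $P_i$, given that each earlier hidden variable of $\mathbf a_i$ takes the image of its own value $\ast_i$.
- For $u=\bot_\rho$, $q_u=\theta(\cdot|\varphi(\rho))$.

By the chain rule, $\varphi(\mathbf x^i)$ has distribution $P_i$. With $D$ denoting relative entropy and $H$ entropy, define

$$\kappa(u|\rho)=\mathbb E\,D\big(q_u\,\|\,\theta(\cdot|\varphi(\rho))\big)=\mathbb E\big[-\log\theta(\varphi(u)|\varphi(\rho))\big]-H(\varphi(u)\mid\Phi_W). \tag{4}$$

The two expressions agree because $\varphi(\rho)$ is a function of $\Phi_W$. The first shows that $\kappa\ge0$ and that (R1) holds.

For a named value $w$ we have $\kappa(w|\rho)=\mathbb E[-\log\theta(w|\varphi(\rho))]$. The map $\varphi$ turns each generic instance of a local statement into an instance that $\theta$ satisfies. Taking logarithms and expectations gives (R2).

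Now let $\mathbf y$ be a completion of $\mathbf a_i$ with generic values. Then $\mathbf Y=\varphi(\mathbf y)$ is a random completion of $\mathbf a_i$ in $\theta$, say with distribution $Q$. The coordinates of $\mathbf Y$ before $W$ are functions of $\Phi_W$. Hence $\sum_{W\in S(\mathbf a_i)}H(Y_W|\Phi_W)\le H(\mathbf Y)$, and summing (4) gives

$$\kappa(\mathbf y)\ \ge\ \mathbb E[-\log\theta(\mathbf Y)]-H(\mathbf Y)\ =\ -\log\Pr(\mathbf a_i)+D(Q\|P_i)\ \ge\ -\log\Pr(\mathbf a_i).$$

For $\mathbf y=\mathbf x^i$ the first inequality is an equality, because the distribution of $Y_W$ given $\Phi_W$ depends only on the earlier coordinates of $\mathbf Y$. The second is an equality because $Q=P_i$. This proves (R3) and $\kappa(\mathbf a_i)=-\log\Pr(\mathbf a_i)$. $\square$

### 4.3 Inequalities Implied by the Graph Alone

**Proof of Theorem 1** Suppose that there is a packing with weights $\lambda_{j,\mathbf y}$, and let $\theta$ be a quantification. Apply Proposition 2, with $\mathcal L=\emptyset$, to the list of all $\mathbf a_i$ and $\mathbf b_j$. Since ranks are non-negative and no supply is exceeded,

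$$\sum_i\alpha_i\kappa(\mathbf a_i)=\sum_i\alpha_i\kappa(\mathbf x^i)\ \ge\ \sum_{j,\mathbf y}\lambda_{j,\mathbf y}\,\kappa(\mathbf y)\ \ge\ \sum_j\beta_j\kappa(\mathbf b_j).$$

This is (3) after taking negative logarithms.

Suppose next that there is no packing. We claim that the entries of positive supply can be given non-negative ranks such that

$$\sum_j\beta_j\mu_j>\sum_i\alpha_i\kappa(\mathbf x^i), \tag{5}$$

where $\mu_j$ is the least rank of a patchwork for $\mathbf b_j$, and $\mu_j=\infty$ if there is none.

If some $\mathbf b_j$ has no patchwork, take all ranks zero. Otherwise, consider all weightings of patchworks with totals $\beta_j$. Each places a demand on every entry, and these demand vectors form a polytope. The polytope is disjoint from the closed convex set of vectors that lie coordinatewise below the supply. Take a linear function that is strictly larger on the former set than on the latter. It is bounded above on the latter, so its coefficients are non-negative. With these coefficients as ranks, its minimum on the polytope is the left side of (5), and its maximum on the other set is the right side. This proves the claim.

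We extend these ranks to a ranking whose values are the named values, the private values, and one value $\bot$ per variable. Put $\kappa(\bot|\rho)=0$ in every row, and give rank $M$ to all remaining entries.

A completion of $\mathbf b_j$ that is not a patchwork has rank at least $M$. This is clear if it does not contain $\bot$. If it does, follow a directed path within the scope from that variable to an observed variable. Somewhere on this path a value other than $\bot$ has a parent with value $\bot$, and that entry has rank $M$.

Thus $\kappa(\mathbf b_j)\ge\min(\mu_j,M)$, while $\kappa(\mathbf a_i)\le\kappa(\mathbf x^i)$. For large $M$, (5) gives $\sum_j\beta_j\kappa(\mathbf b_j)>\sum_i\alpha_i\kappa(\mathbf a_i)$. By Proposition 1, the ratio of the left side of (3) to its right side tends to infinity along $\theta_t$. $\square$

### 4.4 Inequalities Implied by Additional Information

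Suppose that we know $\mathcal L$ and strict inequalities $F_2>1,\dots,F_p>1$. These imply $F_1\le1$ exactly if the system $F_1>1,\dots,F_p>1$ has no solution satisfying $\mathcal L$. The following theorem decides this.

**Theorem 2** *Let $F_l=\prod_i\Pr(\mathbf a_i)^{\gamma_{li}}$, $l=1,\dots,p$, and let $\mathcal L$ be a finite set of local statements. The following are equivalent.*

1. *No quantification satisfying $\mathcal L$ has $F_l>1$ for all $l$.*
2. *No admissible ranking has $\sum_i\gamma_{li}\,\kappa(\mathbf x^i)\le-1$ for all $l$.*
3. *There are $\lambda_l\ge0$ with $\sum_l\lambda_l=1$ such that $\prod_lF_l^{\lambda_l}\le1$ for every quantification satisfying $\mathcal L$.*

*Condition 2 is the infeasibility of an explicit finite linear program.*

**Proof** If a ranking as in condition 2 exists, then Proposition 1 gives quantifications satisfying $\mathcal L$ along which every $F_l$ tends to infinity. So 1 implies 2.

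Assume condition 2. The vectors $(-\sum_i\gamma_{li}\kappa(\mathbf x^i))_l$, for admissible $\kappa$, form a convex cone. By homogeneity this cone misses the open positive orthant. Separation gives a non-zero $\lambda\ge0$ whose inner product with every vector of the cone is at most zero. By Proposition 2, the cone contains $(\log F_l)_l$ for every quantification satisfying $\mathcal L$. Normalising $\lambda$ gives condition 3, which clearly implies condition 1. $\square$

## 5 Categorisation of Parameters for Multiplicative Outputs

### 5.1 Shares and Districts

Fix an output $F=\prod_i\Pr(\mathbf a_i)^{\gamma_i}$ and an entry $\mathbf z=(v|\pi)$ of a variable $V$, consisting of named values. An event $\mathbf a$ is *affected* if $V\in S(\mathbf a)$ and $\mathbf a$ is compatible with $v\pi$. We then write $\mathbf{az}$ for the event that in addition observes the values of $\mathbf z$ on the hidden variables of $fa(V)$. It has the same scope as $\mathbf a$.

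The *share* of $\mathbf z$ in $\mathbf a$ is $s(\mathbf a)=\Pr(\mathbf{az})/\Pr(\mathbf a)$ if $\mathbf a$ is affected, and zero otherwise. Differentiating (1), as in [6], gives

$$\theta(v|\pi)\,\frac{\partial\log F}{\partial\theta(v|\pi)}=\sum_i\gamma_i\,s(\mathbf a_i)=:\sigma_{\mathbf z}.$$

We call the parameter *positive* if $\sigma_{\mathbf z}\ge0$ is valid, and *negative* if $\sigma_{\mathbf z}\le0$ is valid. It is in category '0' if it is both, '+' or '−' if it is only positive or only negative, and '?' if it is neither. Section 5.3 shows that these categories also govern changes with co-variation.

For an affected event $\mathbf a$, *link* two variables of $S(\mathbf a)$ if one is a hidden parent of the other. The *district* $K(\mathbf a)$ is the connected component of $V$ under these links; it is a form of the c-component of Tian and Pearl [22]. Write $\mathbf a\equiv\mathbf b$ if the two events have the same district $K$ and assign the same values to the same variables of $fa(K)$.

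All hidden variables of $fa(K)$ lie in $K$, as do their children in the scope. The sum (1) therefore splits into a factor for $K$ and a factor that is common to $\Pr(\mathbf a)$ and $\Pr(\mathbf{az})$. Hence $\mathbf a\equiv\mathbf b$ implies $s(\mathbf a)=s(\mathbf b)$.

For affected events $\mathbf a$ and $\mathbf b$, let $\mathbf z_{\mathbf b}$ be the part of $\mathbf z$ on the variables that $\mathbf b$ assigns. Write $\mathbf a\preceq\mathbf b$ if $\mathbf{az}_{\mathbf b}\equiv\mathbf b$. In that case

$$s(\mathbf a)=\frac{\Pr(\mathbf{az})}{\Pr(\mathbf a)}\le\frac{\Pr(\mathbf{az})}{\Pr(\mathbf{az}_{\mathbf b})}=s(\mathbf{az}_{\mathbf b})=s(\mathbf b). \tag{6}$$

We shall use two constructions of quantifications.

- *Products.* Given two quantifications, take pairs of values, identify a named value $w$ with $(w,w)$, and multiply the parameters. By (1), probabilities of events multiply, and hence so do shares.
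- *Deficient tables.* Suppose that tables have positive entries and row sums at most one, and define $\Pr(\mathbf a)$ by (1). Add a new value to each variable. Give it the missing mass in each old row, and all mass in each row where a parent has its new value. A completion containing a new value has weight zero, since that value is passed on to an observed variable. So all $\Pr(\mathbf a)$ are unchanged, and a small perturbation makes the tables positive. Deficient tables are therefore limits of quantifications, as far as old parameters, probabilities and shares are concerned.

### 5.2 The Criterion

Let $I$ be the set of indices of affected events. A set $U\subseteq I$ is *closed* if $i\in U$, $j\in I$ and $\mathbf a_i\preceq\mathbf a_j$ imply $j\in U$. Write $\gamma(U)=\sum_{i\in U}\gamma_i$.

**Theorem 3** *The parameter is positive if and only if $\gamma(U)\ge0$ for all closed sets $U$. It is negative if and only if $\gamma(U)\le0$ for all closed sets $U$. Its category can be computed in polynomial time.*

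The main step is that (6) accounts for all comparisons between one share and the minimum of several others.

**Proposition 3** *Let $\mathbf b$ and $\mathbf a_i$, $i\in U\neq\emptyset$, be affected events such that $\mathbf a_i\preceq\mathbf b$ for no $i\in U$. Then some quantification has $s(\mathbf a_i)>s(\mathbf b)$ for all $i\in U$.*

**Proof** Let $K=K(\mathbf b)$. If $K$ contains no variable hidden in $\mathbf b$, then $K=\{V\}$ and $\mathbf b$ assigns all of $fa(V)$. This would give $\mathbf a_i\preceq\mathbf b$ for every $i$. So $K$ contains a link, and every variable of $K$ is hidden in $\mathbf b$ or has a hidden parent.

Suppose that no quantification as claimed exists. By Theorem 2, applied to the outputs $s(\mathbf a_i)/s(\mathbf b)$, there are weights $\lambda_i\ge0$ with sum one for which

$$\Pr(\mathbf b)\prod_i\Pr(\mathbf a_i\mathbf z)^{\lambda_i}\le\Pr(\mathbf{bz})\prod_i\Pr(\mathbf a_i)^{\lambda_i}$$

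is valid. Discard the indices of weight zero. By Theorem 1 the inequality has a packing. Let $\mathbf x$ be the witness of $\mathbf b$, with private values $\ast$, and let $\mathbf x^i$ be the witness of $\mathbf a_i\mathbf z$. Every entry that $\mathbf x$ uses on $K$ contains $\ast$, and no other witness uses an entry containing $\ast$.

If a patchwork for $\mathbf{bz}$ uses the entry of $\mathbf x$ at one end of a link in $K$, then it gives the value $\ast$ to the hidden parent in that link. It must then use the entry of $\mathbf x$ at the other end too, and by connectedness at $V$. But at $V$ it uses $\mathbf z$, which does not contain $\ast$. So patchworks for $\mathbf{bz}$ use no entry of $\mathbf x$ on $K$.

These patchworks have total weight one. At each $W\in K$, the entries of the $\mathbf x^i$ have total supply at most $\sum_i\lambda_i=1$. Hence $K\subseteq S(\mathbf a_i)$ for every $i$, and the patchworks for $\mathbf{bz}$ exhaust all these supplies. Fix an index $i$. Two facts follow.

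(a) Every entry of $\mathbf x^i$ on $K$ is used by a patchwork for $\mathbf{bz}$. So each variable of $fa(K)$ that $\mathbf b$ assigns is assigned the same value by $\mathbf a_i\mathbf z$.

(b) A patchwork for $\mathbf a_i$ of positive weight must use the entries of $\mathbf x$ throughout $K$, so it agrees with $\mathbf x$ on $fa(K)$. Hence each variable of $fa(K)$ that $\mathbf a_i$ assigns is assigned the same value by $\mathbf b$. Moreover, let $P\in K$ be hidden in $\mathbf b$, and let $W\in S(\mathbf a_i)$ be a child of $P$. The entry of this patchwork at $W$ contains $\ast$, so it is an entry of $\mathbf x$. Therefore $W\in S(\mathbf b)$, and thus $W\in K$.

By (a) and (b), the events $\mathbf a_i\mathbf z_{\mathbf b}$ and $\mathbf b$ make the same assignment on $fa(K)$. They have the same links within $K$, and neither has a link leaving $K$. So $\mathbf a_i\mathbf z_{\mathbf b}\equiv\mathbf b$, that is, $\mathbf a_i\preceq\mathbf b$. This is a contradiction. $\square$

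**Proof of Theorem 3** Replacing $F$ by $1/F$ exchanges the two equivalences, so we prove the first. Write $s_i=s(\mathbf a_i)$. By (6), each set $\{i\in I:s_i>\tau\}$ is closed. The condition is therefore sufficient, since

$$\sigma_{\mathbf z}=\int_0^1\gamma(\{i\in I:s_i>\tau\})\,d\tau.$$

For necessity, let $T\subseteq[0,1]^I$ be the closure of the set of share vectors of quantifications. It is compact and closed under coordinatewise products. Dividing all parameters of $V$ other than $\theta(v|\pi)$ by $t\ge1$ gives deficient tables. So $T$ is also closed under the coordinatewise map

$$s\mapsto\frac{ts}{ts+1-s}.$$

Shares of affected events are positive, so letting $t\to\infty$ shows that the all-ones vector is in $T$.

Let $U$ be closed and non-empty, and let $j\in I\setminus U$. Proposition 3 gives a share vector and a number $\tau$ with $s_j<\tau<s_i$ for all $i\in U$. Raise this vector to the $n$th power and apply the above map with $t=\tau^{-n}$. As $n\to\infty$, the coordinates in $U$ tend to one and coordinate $j$ tends to zero. So $T$ contains a vector that is one on $U$ and zero at $j$.

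The product of these vectors over all $j\in I\setminus U$ is the indicator vector of $U$, which therefore lies in $T$. If $\sigma_{\mathbf z}\ge0$ is valid, continuity gives $\gamma(U)\ge0$.

Finally, the relation $\preceq$ is found by graph search, and closed sets of least and greatest weight are found by minimum cut computations [17]. $\square$

In our example, write $e$ for $e_{12}$ and consider the interaction between two causes,

$$F=\frac{\Pr(c_1c_2|e)}{\Pr(c_1|e)\Pr(c_2|e)}=\frac{\Pr(c_1c_2e)\Pr(e)}{\Pr(c_1e)\Pr(c_2e)}.$$

All three posteriors increase with $\theta(e|c_1c_2)$. Yet this parameter is in category '?' for $F$, since the closed sets $\{c_1c_2e\}$ and $\{c_1c_2e,\,c_1e,\,c_2e\}$ have weights $1$ and $-1$. For another value $c_2'$, the parameter $\theta(e|c_1c_2')$ affects only $e$ and $c_1e$, and $e\preceq c_1e$. It is in category '−', although the signs of its effects on the three posteriors conflict.

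### 5.3 Co-variation

A parameter cannot change alone. The elementary change is a *shift* of mass from an entry $\mathbf z'=(v'|\pi)$ to $\mathbf z=(v|\pi)$, where $v'\ne v$ is also named. The derivative of $\log F$ along this shift is

$$\frac{\sigma_{\mathbf z}}{\theta(v|\pi)}-\frac{\sigma_{\mathbf z'}}{\theta(v'|\pi)}. \tag{7}$$

Any co-variation that raises $\theta(v|\pi)$ and raises no other parameter of its row is a combination of such shifts, since we are free to name the values involved. The next proposition shows that the two terms of (7) can be categorised separately.

**Proposition 4** *The derivative (7) is non-negative for every quantification if and only if $\mathbf z$ is positive and $\mathbf z'$ is negative.*

**Proof** Sufficiency is immediate. For necessity, suppose that $\sigma_{\mathbf z}<0$ for some quantification. The case $\sigma_{\mathbf z'}>0$ follows by exchanging $v$ with $v'$ and $F$ with $1/F$.

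Give $V$ a new value $v''$ that copies $v'$, both in the table of $V$ and in those of its children. In the table of $V$, multiply the parameters for $v'$ by $1/2$ and all others by $\varepsilon\le1/2$. In the tables of the children, multiply the rows containing $v'$ by $\delta\le1$. The resulting tables are deficient.

Let $\delta\to0$. If $V$ is hidden in an event, then it has a child in the scope, so the completions containing $v'$ vanish and those containing $v''$ take their place. The share of $\mathbf z$ therefore tends to its original value. For all other events this share is unchanged. Hence $\sigma_{\mathbf z}$ tends to its original negative value.

The first denominator of (7) has been multiplied by $\varepsilon$. The second term is bounded independently of $\varepsilon$ and $\delta$, because $|\sigma_{\mathbf z'}|\le\sum_i|\gamma_i|$. Choosing $\varepsilon$ and then $\delta$ small makes (7) negative, and it remains negative at nearby quantifications. $\square$

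### 5.4 Posteriors and Parameters in Category '?'

For $F=\Pr(\mathbf{he})/\Pr(\mathbf e)$, Theorem 3 takes a simple form. The category is '0' if neither event is affected, '+' if only $\mathbf{he}$ is, and '−' if only $\mathbf e$ is. If both are affected, then the parameter is positive exactly if $\mathbf e\preceq\mathbf{he}$, and negative exactly if $\mathbf{he}\preceq\mathbf e$. This is the setting of [3], here with proofs of the negative cases for unrestricted numbers of values.

When both events are affected, the statement $\sigma_{\mathbf z}\ge0$ reads $s(\mathbf e)\le s(\mathbf{he})$, which is itself a multiplicative inequality. Theorem 2 therefore decides whether given local statements and strict multiplicative inequalities resolve a parameter in category '?'. The latter may include known strict signs of other parameters for such outputs. For information of these kinds, this answers the question raised in [3].

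In our example take $\mathbf h=c_1$ and $\mathbf e=e_{12}e_{23}$. The parameter $\theta(e_{23}|c_2c_3)$ is in category '?'. Now suppose that $c_1$ and $c_2$ explain each other away, in the sense that

$$\theta(e_{12}|c_1c_2)\,\theta(e_{12}|\omega_1\omega_2)\le\theta(e_{12}|c_1\omega_2)\,\theta(e_{12}|\omega_1c_2)$$

for placeholders $\omega_1,\omega_2$. The parameter is negative if

$$\Pr(c_1c_2c_3\mathbf e)\Pr(\mathbf e)\le\Pr(c_1\mathbf e)\Pr(c_2c_3\mathbf e).$$

The witnesses on the left give the roots the values $(c_1,c_2,c_3)$ and $(\ast,\ast,\ast)$. The completions $(c_1,\ast,\ast)$ and $(\ast,c_2,c_3)$ of the events on the right use the same entries, except at $E_{12}$. There their total rank is no larger, by (R2). By Proposition 2 the inequality holds, so the parameter is resolved.

## 6 Complexity of the Packing Criterion

A comparison of two conditional probabilities has two factors on each side. Such inequalities are easy to decide, but a third factor on the smaller side makes the problem hard.

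**Theorem 4** *Deciding the validity of (3) is NP-complete. It is NP-hard already for inequalities $\Pr(\mathbf a_1)\Pr(\mathbf a_2)\Pr(\mathbf a_3)\le\Pr(\mathbf b)$ without forced variables, with two named values and at most three parents per variable. It takes polynomial time if $k\le2$, or if the undirected graph underlying $G$ has bounded treewidth.*

**Proof** *Membership.* The linear system defining a packing has polynomially many constraints besides non-negativity. If it is feasible, it has a basic solution of polynomial support and bit length, which serves as a certificate.

*Polynomial cases.* By the proof of Theorem 1, a packing exists exactly if every $\mathbf b_j$ has a patchwork and no ranks in $[0,1]$ satisfy (5). The latter is a linear program in the ranks and the numbers $\mu_j$, with a constraint $\mu_j\le\kappa(\mathbf y)$ for each patchwork $\mathbf y$ for $\mathbf b_j$. By the equivalence of separation and optimisation [12], it suffices to find a patchwork of least rank, or report that there is none, in polynomial time.

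A patchwork for $\mathbf b_j$ is specified by choosing, for each $W\in S(\mathbf b_j)$, a source $i(W)$ with $W\in S(\mathbf a_{i(W)})$. Agreement with $\mathbf b_j$ restricts each choice separately, and the rank is a sum of terms for the separate choices. The only other condition is that $\mathbf x^{i(P)}$ and $\mathbf x^{i(W)}$ agree on $P$, for each arc $P\to W$ within the scope.

For bounded treewidth this problem is solved by dynamic programming. For $k\le2$, the condition for an arc is either vacuous or says that $i(P)=i(W)$. The source can then be chosen independently for each component of the arcs of the second kind.

*Hardness.* We reduce from one-in-three satisfiability without negations [9]. The graph consists of roots, each with a colour in $\{1,2,3\}$, and leaves, each with one parent of every colour. The named values are $0$ and $1$. The event $\mathbf a_i$ assigns $1$ to all leaves and all roots of colour $i$, and $0$ to the other roots. The event $\mathbf b$ assigns $1$ to all leaves and $0$ to three roots $O_1,O_2,O_3$. Subscripts denote colours.

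A patchwork for $\mathbf b$ is then an assignment of zeros and ones to the roots, with all $O_i=0$, in which every leaf has exactly one parent equal to $1$. All positive supplies are at least one, so a packing exists exactly if a patchwork does.

For each variable $X$ of the formula, introduce roots $X_1,X_2,X_3,X_1',X_3'$ and four leaves with parents

$$(X_1,O_2,X_3'),\quad(O_1,X_2,X_3'),\quad(X_1',X_2,O_3),\quad(X_1',O_2,X_3).$$

These leaves enforce $X_1=X_2=X_3$ and allow either common value. For each clause $\{X,Y,Z\}$, add a leaf with parents $(X_1,Y_2,Z_3)$. The inequality is now valid exactly if the formula has a one-in-three assignment. $\square$

## 7 Discussion

We have characterised the multiplicative inequalities implied by the graph of a Bayesian network when the numbers of values are unrestricted. Every such inequality has a finite packing certificate, and every other multiplicative inequality fails by an unbounded factor. The exact passage from probabilities to ranks behind this result preserves local statements. It thereby gives a complete procedure for reasoning with the additional information of Theorem 2, and it leads to a categorisation of parameters for all multiplicative outputs.

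The results have three limits. First, valid inequalities remain valid when the numbers of values are fixed, but further constraints may then appear. For binary $B$, for instance, $\Pr(a|b)>\Pr(a)$ implies $\Pr(a|\bar b)\le\Pr(a)$, and this implication fails if $B$ has a third value. Second, the linear program of Theorem 2 can be very large, because default values multiply along the graph, and for it we claim only decidability. Third, local statements cannot require two hidden variables to share a table. With such sharing the problem includes inequalities between graph homomorphism densities [1], such as Sidorenko's conjecture, to which our proof does not apply.
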